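\documentclass[preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{frontmatter}

\title{Identifiability of a stochastic knowledge-dynamics model from binary responses:\\
an exact excitation criterion, minimal designs, near-parametric recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kostanian and Beklaryan model learning by a dissipative system with a transfer matrix, practice
gains and forgetting rates. They prove that rest and isolated practice identify these parameters
when there are two concepts, the dynamics is noise-free and the latent state is observed.

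We remove all three restrictions. For any number of concepts and piecewise constant practice,
their excitation conditions identify all these parameters, and the noise amplitudes, from the law
of two binary responses per learner. The monotone item response curves and the distribution of
initial mastery may both be unknown. We also determine how much excitation is needed. When
concepts are practised one at a time, and one explicit degeneracy is excluded, the model is
identifiable if and only if every concept is practised at two intensities and, in addition, there
is a rest, or some concept has a third intensity, or the transfer matrix has rank at least two.

For $K$ concepts, the smallest number of distinct practice levels is $2K+1$ in general and $K+2$
for invertible transfer matrices. It is $O(d\log d)$, whatever $K$, when each row has at most
$d\ge2$ non-zero entries. Finally, with one response from each of $n$ learners, the transfer
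matrix, gains and forgetting rates can be estimated at the rate $n^{-1/2+o(1)}$, and this exponent
is optimal.
\end{abstract}

\begin{keyword}
structural identifiability \sep learning dynamics \sep latent diffusions \sep
inverse problems \sep experimental design
\end{keyword}

\end{frontmatter}

%% =====================================================================
\section{Introduction}
%% =====================================================================

What a learner knows is never measured directly. An instructor sees right and wrong answers,
given by people who start from different levels and whose competence fluctuates, to questions
whose relation to competence is itself uncertain. The parameters of a mechanistic model of
learning have empirical content only if data of this kind determine them.

Kostanian and Beklaryan \cite{KB} study this question for a differential model with acquisition,
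transfer and forgetting. Their Theorem~1 recovers the eight parameters of the two-concept system
from a schedule containing a rest and isolated, non-constant practice of each concept. The
reconstruction uses the latent trajectory and its derivative, and the stochastic term of the
model is set to zero. The conditions are shown to be sufficient, but not necessary.

We solve the inverse problem for the stochastic model with binary observations. Under constant
practice each concept relaxes to equilibrium at a definite rate. This rate survives an unknown
monotone response curve, averaging over a heterogeneous cohort, and dynamical noise. A scaling
symmetry shows that the responses reveal essentially nothing else about the transfer matrix, gains
and forgetting rates. Identifiability thus becomes a finite-dimensional question about the map
from parameters to relaxation rates, which we answer exactly for schedules that practise one
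concept at a time.

\paragraph{Contributions}
\begin{enumerate}
\item A reduction of the inverse problem to the relaxation rates, with a converse, for any number
of concepts and with unknown noise, response curves and initial law (Theorem~\ref{thm:red}).
\item A necessary and sufficient excitation criterion. It yields the conclusion of
\cite[Theorem~1]{KB} from binary responses, for every $K$ and with no exceptional parameter values
(Theorem~\ref{thm:ident}).
\item The exact minimal number of practice levels, and a bound independent of $K$ for sparse
transfer (Theorem~\ref{thm:design}).
\item A stability estimate for finitely many observation instants, and an estimator attaining the
minimax exponent (Theorem~\ref{thm:rate}).
\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} states the model.
Section~\ref{sec:ident} contains the identifiability theory. Sections~\ref{sec:design} and
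\ref{sec:rate} treat design and estimation, and Section~\ref{sec:discussion} lists the
limitations. Three longer arguments are in the appendices.

%% =====================================================================
\section{Related work}\label{sec:related}
%% =====================================================================

\subsection{Identifiability in student modelling}

Doroudi and Brunskill \cite{DB} showed that Bayesian knowledge tracing is identifiable under mild
conditions. The continuous-time model studied here, conditions (R) and (S$j$), and
Lemma~\ref{lem:H} are due to \cite{KB}, where the extension to general $K$ is conjectured.

That paper also reports three results of a companion analysis \cite{comp}: identifiability from
discrete observations for any $K$, non-identifiability of the gains under a single practice
intensity, and confounding of the forgetting rate with the item location in a stationary regime
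under logistic observation. We know \cite{comp} only through this summary, and we claim neither
the passage to general $K$ by itself nor the need for two intensities. The summary contains no
result on dynamical noise, unknown response curves or an unknown initial law, and no exact
criterion, minimal design or estimation rate.

\subsection{Unknown observation maps and latent diffusions}

Closest in method is the work of Loman, Browning and Baker \cite{LBB} on autonomous ODEs observed
through an unknown smooth invertible map. They observe that eigenvalues at a steady state survive
such a map, while a scaling of the state may be lost. Both phenomena occur below. In their setting
the noise-free output is available for every initial condition. Here the input switches, and only
averages over the noise and over one unknown initial law are available.

Spectral identification of stationary scalar diffusions was developed by Hansen, Scheinkman and
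Touzi \cite{HST}. Wu, Wang and Huang \cite{WWH} identify latent Ornstein--Uhlenbeck models from
marginal and pairwise probabilities of categorical responses, with a known logistic or probit
link. We use the same kind of data without knowing the link.

\subsection{Excitation and design}

Sontag, Wang and Megretski \cite{SWM} describe input classes that identify generic bilinear
systems. Sontag \cite{Sontag} shows that $2r+1$ generic experiments are as informative as all
experiments for an analytic model with $r$ parameters. Our designs are explicit, and our unknowns
include functions and measures. The sparse design uses a classical uniqueness argument for
positive measures \cite{KS} on a hyperbolic cross, an index set used for Prony's method by Sauer
\cite{Sauer}. The stability estimate uses the filter underlying Richardson extrapolation
\cite{Sidi}.

%% =====================================================================
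\section{The model}\label{sec:model}
%% =====================================================================

\subsection{State and governing equation}

Following \cite{KB}, mastery of concept $i\in\{1,\dots,K\}$ obeys
\begin{equation}
dk_i=\Bigl[(1-k_i)\sum_jA_{ij}\phi_j(p_j(t))-\Lambda_ik_i\Bigr]dt+\sigma_i\,dW_i,
\qquad \phi_j(p)=1-e^{-\alpha_jp}.
\label{eq:main}
\end{equation}
The parameter $\theta=(\bm A,\bm\alpha,\bm\Lambda)$ ranges over the set $\Theta$ defined by
$A_{ij}\ge0$ and $A_{ii},\alpha_i,\Lambda_i>0$. The noise amplitudes satisfy $\sigma_i\ge0$. The
initial state has an arbitrary law on $(0,1)^K$ and is independent of the standard Wiener process
$\bm W$. Learners are independent copies of this process.

The schedule $\bm p(\cdot)$ is known and consists of finitely many \emph{blocks} of positive
length, on each of which it is constant. Its values are called \emph{levels} and form a set
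$\cP\subset[0,\infty)^K$. The \emph{rates} and \emph{equilibria} at level $\bm p$ are
\begin{equation}
\bm s_\theta(\bm p)=\bm\Lambda+\bm A\bm\phi(\bm p),\qquad
k_i^*(\bm p)=1-\Lambda_i/s_i(\bm p)\in[0,1).
\label{eq:rates}
\end{equation}
In this notation \eqref{eq:main} becomes
\begin{equation}
dk_i=\bigl[s_i(\bm p(t))(1-k_i)-\Lambda_i\bigr]dt+\sigma_i\,dW_i .
\label{eq:ou}
\end{equation}

\subsection{Observation model}

Given the trajectory, responses are independent, and an item on concept $i$ at time $t$ is
answered correctly with probability $F_i(k_i(t))$. The \emph{link} $F_i:\R\to[0,1]$ is unknown,
non-decreasing and non-constant. If $\sigma_i>0$ nothing more is assumed, so $F_i$ may be a
threshold. If $\sigma_i=0$ we require $F_i$ to be real-analytic with $F_i'>0$. This covers the
topic-indexed logistic links of \cite{KB},
\begin{equation}
F_i(x)=\bigl(1+e^{-\beta_i(x-1/2)+\delta_i}\bigr)^{-1},\qquad\beta_i>0,
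\label{eq:logit}
\end{equation}
with unknown $(\beta_i,\delta_i)$, as well as probit links and links with guessing and slipping.
A \emph{model} $\cM$ consists of $\theta$, $\bm\sigma$, the links and the initial law.

%% =====================================================================
\section{Structural identifiability}\label{sec:ident}
%% =====================================================================

\subsection{Setting and definition}

The laws of one response and of two responses on concept $i$ are described by
\[
y_i(t)=\E F_i(k_i(t)),\qquad
C_i(t,t')=\Cov\bigl(F_i(k_i(t)),F_i(k_i(t'))\bigr),\quad t<t'.
\]

\begin{definition}
Fix a schedule. Two models are \emph{indistinguishable} if they have the same $y_i$ and $C_i$ for
all $i$. A model is \emph{identifiable} if every model indistinguishable from it has the same
$\theta$ and $\bm\sigma$.
\end{definition}

A tilde marks the quantities of a second model. In all our counterexamples the two models give
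the same law to the entire response history, so longer histories would not help.

\subsection{Excitation conditions}

We use three conditions on the schedule. The first two are those of \cite{KB}, written for
piecewise constant input.
\begin{itemize}
\item \textbf{(R) Rest.} $\bm0\in\cP$.
\item \textbf{(S$j$) Isolated non-constant practice.} Two adjacent blocks have levels $p\bm e_j$
and $p'\bm e_j$, with $p,p'>0$ and $p\ne p'$.
\item \textbf{(V) Revisiting.} For each non-zero $\bm p\in\cP$, some three consecutive blocks have
levels $\bm p,\lambda\bm p,\bm p$, with $\lambda\ge0$ and $\lambda\ne1$.
\end{itemize}
Call concept $i$ \emph{random} if $\sigma_i>0$ or $k_i(0)$ is not almost surely constant, and
\emph{deterministic} otherwise. We also use one condition on the model.
\begin{itemize}
\item \textbf{(N) Non-degeneracy.} For every deterministic concept $i$, there are two blocks with
different rates $s_i$ on each of which $k_i$ is non-constant.
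\end{itemize}
Condition (N) is empty when every concept is random. We show below that it also follows from (R)
and (S1)--(S$K$).

\subsection{Three lemmas}

Fix a concept and drop its index. On a block with rate $s$ and equilibrium $k^*$, put
$v=\sigma^2/(2s)$. For $t<t+u$ in the block, end points included, \eqref{eq:ou} gives
\begin{equation}
k(t+u)=k^*+w\,(k(t)-k^*)+\sqrt{v(1-w^2)}\,Z,\qquad w=e^{-su},
\label{eq:step}
\end{equation}
with $Z$ standard normal and independent of $k(t)$. By induction over blocks, $k(t)$ is the sum of
a variable with values in $(0,1)$ and a centred Gaussian variable of variance at most
$\sigma^2/(2\Lambda)$. In particular the mean $\mu(t)=\E k(t)$ lies in $(0,1)$. Write
$\Psi(m,V)=\E F(m+\sqrt V Z)$.

\begin{lemma}[Relaxation through an unknown link]\label{lem:relax}
Let $f$ be bounded and measurable. There is a real-analytic function $g_f$ on $(-1,1)$ such that
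$\E[f(k(t))F(k(t+u))]=g_f(e^{-su})$ for $u>0$ with $t+u$ in the block. Moreover
\begin{equation}
g_f(0)=\Psi(k^*,v)\,\E f(k(t)),\qquad
g_f'(0)=\kappa\,\E\bigl[f(k(t))(k(t)-k^*)\bigr],
\label{eq:coef}
\end{equation}
where $\kappa=\partial_m\Psi(k^*,v)>0$.
\end{lemma}

\begin{proof}
Put $X=k(t)-k^*$. By \eqref{eq:step} we may take
\[
g_f(w)=\E\bigl[f(k(t))\,\Psi\bigl(k^*+wX,\,v(1-w^2)\bigr)\bigr].
\]
If $\sigma=0$, then $\Psi(\cdot,0)=F$ and $|X|\le1$. Since $F$ extends holomorphically to a
neighbourhood of $[-1,2]$, the function $g_f$ is analytic, and $\kappa=F'(k^*)>0$.

If $\sigma>0$, write $\Psi(m,V)=\int F(x)\varphi_V(x-m)\,dx$, where
$\varphi_V(x)=(2\pi V)^{-1/2}e^{-x^2/2V}$. This is holomorphic for $m\in\mathbb C$ and
$\operatorname{Re}V>0$. Completing the square gives
\begin{equation}
|\Psi(m,V)|\le\int|\varphi_V(x-m)|\,dx
=\Bigl(\frac{|V|}{\operatorname{Re}V}\Bigr)^{1/2}
\exp\frac{(\operatorname{Im}m)^2}{2\operatorname{Re}V}.
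\label{eq:bound}
\end{equation}
Choose $\varepsilon>0$ with $\E e^{\varepsilon X^2}<\infty$. For $w$ in a small complex
neighbourhood of any point of $(-1,1)$, \eqref{eq:bound} bounds the integrand of $g_f$ by a
constant times $e^{\varepsilon X^2}$. So $g_f$ is holomorphic there and may be differentiated under
the expectation. Integration by parts gives $\kappa=\int\varphi_v(x-k^*)\,dF(x)>0$.

In both cases \eqref{eq:coef} follows, because $v(1-w^2)$ has derivative zero at $w=0$.
\end{proof}

\begin{lemma}[Comparison of rates]\label{lem:compare}
Let $g,\tilde g$ be real-analytic on $(-1,1)$, let $s,\tilde s>0$, and suppose
$g(e^{-su})=\tilde g(e^{-\tilde su})$ on an interval of positive $u$. Then $g(0)=\tilde g(0)$. If
$g'(0)\ne0$, then $s\ge\tilde s$. If $s=\tilde s$, then $g=\tilde g$.
\end{lemma}

\begin{proof}
By analyticity the identity holds for all $u>0$, which gives the first and last claims.
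Subtracting $g(0)$ gives $(g'(0)+o(1))e^{-su}=O(e^{-\tilde su})$ as $u\to\infty$, which gives the
second.
\end{proof}

The limit $u\to\infty$ is taken in the analytic continuation, so the blocks themselves may be
arbitrarily short.

\begin{lemma}[{\cite[Lemma~2]{KB}}]\label{lem:H}
For $r>1$, the function $H_r(u)=(1-e^{-ru})/(1-e^{-u})$ is a decreasing bijection from
$(0,\infty)$ onto $(1,r)$.
\end{lemma}

\begin{proof}
The limits at $0$ and $\infty$ are $r$ and $1$. Also $u(\log H_r)'(u)=\psi(ru)-\psi(u)<0$, since
$\psi(u)=u/(e^u-1)$ is strictly decreasing.
\end{proof}

\subsection{The identifiability theorems}

\begin{theorem}[Reduction to the rates]\label{thm:red}
Fix any schedule and a model $\cM$.
\begin{enumerate}
\item[(i)] If $\cM$ satisfies (N) and $\tilde\cM$ is any model indistinguishable from it, then
$\bm s_{\tilde\theta}=\bm s_\theta$ on $\cP$. Moreover
$\tilde\sigma_i/\tilde\Lambda_i=\sigma_i/\Lambda_i$ whenever $s_i$ is non-constant on $\cP$.
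\item[(ii)] If the schedule satisfies (V), then $\tilde y_i=y_i$ for all $i$ already implies
$\bm s_{\tilde\theta}=\bm s_\theta$ on $\cP$, with no condition on either model.
\item[(iii)] Conversely, let $\tilde\theta\in\Theta$ satisfy $\bm s_{\tilde\theta}=\bm s_\theta$ on
$\cP$, and suppose $\tilde\Lambda_i(1-k_i(0))<\Lambda_i$ almost surely for all $i$. (This is
automatic if $\tilde{\bm\Lambda}\le\bm\Lambda$.) Then some model with parameter $\tilde\theta$
gives the same law as $\cM$ to the entire response history. Its links are logistic if those of
$\cM$ are.
\end{enumerate}
\end{theorem}

\begin{proof}
We treat one concept at a time. Steps 1 and 2 prove the equality of rates in (i). The claim about
$\bm\sigma$ is proved in \ref{app:noise}.

\emph{Step 1 (a random concept).} Take $t$ in the interior of a block and $f=F-y(t)$. Then
$C(t,t+u)=g_f(e^{-su})$ by Lemma~\ref{lem:relax}. If $X,X'$ are independent copies of $k(t)$, then
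\[
g_f'(0)=\kappa\Cov(F(X),X)=\tfrac{\kappa}{2}\,\E\bigl[(F(X)-F(X'))(X-X')\bigr].
\]
The integrand is non-negative, and it is positive with positive probability. Indeed, if
$\sigma>0$, then $X$ has a positive density on $\R$ and $F$ is non-constant. If $\sigma=0$, then
$X$ is non-constant and $F$ is strictly increasing. Thus $g_f'(0)>0$.

In particular $C\not\equiv0$, so the concept is random in $\tilde\cM$ too, and the same computation
applies there. Lemma~\ref{lem:compare}, used in both directions, gives $s=\tilde s$ on every block.

\emph{Step 2 (a deterministic concept).} Now $C\equiv0$, so by Step 1 the concept is deterministic
in both models, and $F(k(t))=\tilde F(\tilde k(t))$. Hence $\tilde k=h(k)$, where
$h=\tilde F^{-1}\circ F$ is analytic and strictly increasing on an open interval $J$ containing the
range of $k$.

On a block where $k$ is non-constant, so is $\tilde k$. Neither starts the block at equilibrium, so
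Lemma~\ref{lem:relax} with $f=1$ and Lemma~\ref{lem:compare} give $s=\tilde s$. Differentiating
$\tilde k=h(k)$ then yields
\[
h'(x)\,[s(1-x)-\Lambda]=s(1-h(x))-\tilde\Lambda
\]
on a non-trivial interval, and hence on $J$. By (N) this holds for two different values of $s$.
Subtracting gives $h'(x)(1-x)=1-h(x)$, and then $\Lambda h'(x)=\tilde\Lambda$. Therefore
$(1-\tilde k)/\tilde\Lambda=(1-k)/\Lambda$ at all times. On a block where $k$ is constant, both
states are at equilibrium, so $s=\Lambda/(1-k)=\tilde\Lambda/(1-\tilde k)=\tilde s$ there as well.

\emph{Step 3 (single responses).} Call a block \emph{centred} if $\mu=k^*$ at its left end. Under
(V), every level $\bm p$ has a block that is not centred. If $k^*(\bm p)=0$, any block at this
level will do, since $\mu>0$. Otherwise $\bm p\ne\bm0$, and $k^*(\lambda\bm p)$ is strictly
increasing in $\lambda$. If the first of the blocks $\bm p,\lambda\bm p,\bm p$ is centred, then
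$\mu$ stays at $k^*(\bm p)$ on it and moves strictly away on the second. So the third is not
centred.

On a block that is not centred, Lemma~\ref{lem:relax} with $f=1$ and Lemma~\ref{lem:compare} give
$s(\bm p)\ge\tilde s(\bm p)$. Exchanging the two models gives the reverse inequality, possibly from
another block at the same level. This proves (ii).

\emph{Step 4 (the symmetry).} Put $c_i=\tilde\Lambda_i/\Lambda_i$ and
\begin{equation}
\tilde k_i=1-c_i(1-k_i),\qquad\tilde\sigma_i=c_i\sigma_i,\qquad
\tilde F_i(x)=F_i\bigl(1-(1-x)/c_i\bigr).
\label{eq:gauge}
\end{equation}
Then $\tilde k_i(0)\in(0,1)$, and \eqref{eq:ou} gives
$d\tilde k_i=[s_i(1-\tilde k_i)-\tilde\Lambda_i]dt+\tilde\sigma_i\,dW_i$. This is the equation with
parameter $\tilde\theta$. The link $\tilde F_i$ is admissible, it is logistic if $F_i$ is, and
$\tilde F_i(\tilde k_i(t))=F_i(k_i(t))$ along every path. This proves (iii).
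\end{proof}

Let $\cP_j=\{p>0:p\bm e_j\in\cP\}$ be the set of intensities at which concept $j$ is practised
alone. A schedule is \emph{sequential} if every level has at most one non-zero entry.

\begin{theorem}[Exact excitation criterion]\label{thm:ident}
Let $K\ge1$. Under a sequential schedule, a model satisfying (N) is identifiable if and only if
both of the following hold:
\begin{enumerate}
\item[(a)] $|\cP_j|\ge2$ for every $j$;
\item[(b)] $\bm0\in\cP$, or $|\cP_j|\ge3$ for some $j$, or $\operatorname{rank}\bm A\ge2$.
\end{enumerate}
Sufficiency holds for non-sequential schedules too, and necessity holds even within logistic
links. In particular, under (R) and (S1)--(S$K$) every model is identifiable.
\end{theorem}

\begin{proof}
Assume (a) and (b). By (a), each $s_i$ is non-constant on $\cP$. By Theorem~\ref{thm:red}(i) it is
therefore enough to recover $\theta$ from the rates. Write $\bm A_j$ for column $j$ of $\bm A$.

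\emph{Step 1 (forgetting rates, from (b)).} If $\bm0\in\cP$, then $\bm\Lambda=\bm s(\bm0)$.

If $p<p'<p''$ lie in $\cP_j$, then
\[
\frac{s_j(p''\bm e_j)-s_j(p\bm e_j)}{s_j(p'\bm e_j)-s_j(p\bm e_j)}
=H_r\bigl(\alpha_j(p'-p)\bigr),\qquad r=\frac{p''-p}{p'-p}.
\]
Lemma~\ref{lem:H} gives $\alpha_j$. The identity
$\bm s(p'\bm e_j)-\bm s(p\bm e_j)=(\phi_j(p')-\phi_j(p))\bm A_j$ then gives $\bm A_j$, and
$\bm\Lambda=\bm s(p\bm e_j)-\phi_j(p)\bm A_j$.

Finally, by (a) the points $\bm s(p\bm e_j)$, $p\in\cP_j$, determine the affine line
$\bm\Lambda+\R\bm A_j$. If $\operatorname{rank}\bm A\ge2$, two of these lines are not parallel, and
$\bm\Lambda$ is their only common point.

\emph{Step 2 (gains and transfer, from (a)).} For $p<p'$ in $\cP_j$,
\[
\frac{s_j(p'\bm e_j)-\Lambda_j}{s_j(p\bm e_j)-\Lambda_j}=H_{p'/p}(\alpha_jp),\qquad
\bm A_j=\frac{\bm s(p\bm e_j)-\bm\Lambda}{\phi_j(p)}.
\]
As in \cite{KB}, these determine $\alpha_j$ and then $\bm A_j$.

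\emph{Step 3 (necessity).} Let the schedule be sequential. By Theorem~\ref{thm:red}(iii) it is
enough to find $\tilde\theta\ne\theta$ with the same rates and $\tilde{\bm\Lambda}\le\bm\Lambda$.
If $|\cP_j|\le1$, change $\alpha_j$ and rescale $\bm A_j$ so that $\phi_j(p)\bm A_j$ is unchanged
for $p\in\cP_j$.

Suppose instead that (a) holds and (b) fails. Then there is no rest, $\cP_j=\{p_j<p_j'\}$ for each
$j$, and $\bm A=\bm a\bm b^\top$ with $\bm a,\bm b$ entrywise positive. Take $\varepsilon>0$ so
small that $\tilde{\bm\Lambda}=\bm\Lambda-\varepsilon\bm a$ is positive. For each $j$,
\[
1<\frac{b_j\phi_j(p_j')+\varepsilon}{b_j\phi_j(p_j)+\varepsilon}
<\frac{\phi_j(p_j')}{\phi_j(p_j)}<\frac{p_j'}{p_j}.
\]
By Lemma~\ref{lem:H} there are $\tilde\alpha_j,\tilde b_j>0$ with
$\tilde b_j\tilde\phi_j=b_j\phi_j+\varepsilon$ on $\cP_j$. With
$\tilde{\bm A}=\bm a\tilde{\bm b}^\top$, all rates are unchanged.

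\emph{Step 4 (the original conditions).} Conditions (R) and (S1)--(S$K$) give (a) and (b). They
also give (N). Let concept $j$ be deterministic. Since $k_j>0$, it is non-constant on a rest block,
where its rate is $\Lambda_j$. The two adjacent blocks in (S$j$) have different equilibria $k_j^*$,
so by continuity $k_j$ is non-constant on at least one of them. There its rate exceeds $\Lambda_j$.
\end{proof}

\subsection{Consequences}

\paragraph{The observed-state case} Two parameters that generate the same noise-free trajectory
give indistinguishable models when equipped with a common logistic link. So for piecewise constant
schedules Theorem~\ref{thm:ident} contains \cite[Theorem~1]{KB} and its conjectured extension to
all $K$.

With an observed state, (a) alone suffices. It forces each $k_i$ to be non-constant on some block,
where $\dot k_i=s_i(1-k_i)-\Lambda_i$ determines $\Lambda_i$. The same equation then gives every
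rate, and Step 2 applies. Thus rest is redundant in the setting of \cite[Theorem~1]{KB}, for
piecewise constant input.

\paragraph{When the ranking of forgetting rates is arbitrary} Take a sequential schedule with no
rest and $\cP_j=\{\bar p_j\}$ for all $j$. For any positive $\tilde{\bm\Lambda}\le\bm\Lambda$, the
choice
\[
\tilde{\bm\alpha}=\bm\alpha,\qquad
\tilde A_{ij}=A_{ij}+(\Lambda_i-\tilde\Lambda_i)/\phi_j(\bar p_j)
\]
preserves the rates. By Theorem~\ref{thm:red}(iii), every ordering of the $K$ forgetting rates is
then exactly compatible with the responses, even with logistic links. No stationarity is involved.
The remark in \cite{KB} that the dynamics fixes the scale of the latent state therefore needs a
hypothesis on the schedule.

A single rest block removes this ambiguity. It is never centred, so it determines $\bm\Lambda$ by
Step 3 of the proof of Theorem~\ref{thm:red}.

\paragraph{Condition (N) cannot be dropped} Take one deterministic concept and the levels $2,0,1$,
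in this order. Let $k(0)=k^*(2)$, and let the rest end exactly when $k$ reaches $k^*(1)$.
Conditions (a) and (b) hold. For $\lambda<1$ close to $1$, Lemma~\ref{lem:H} provides
$(\tilde A,\tilde\alpha)\ne(A,\alpha)$ whose equilibria, with the same $\Lambda$, are
$\lambda k^*(1)$ and $\lambda k^*(2)$. The trajectory $\lambda k$ with link $F(\cdot/\lambda)$
produces the same responses.

%% =====================================================================
\section{Minimal designs}\label{sec:design}
%% =====================================================================

Conditions (R) and (S1)--(S$K$) use at least $2K+1$ levels. Practising several concepts together
can reduce this number. Say that $\cP$ \emph{separates} a class $\Theta'\subset\Theta$ if no
$\theta\in\Theta'$ shares its rates on $\cP$ with another element of $\Theta$. The competing
parameter need not belong to $\Theta'$.

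The separating sets constructed below contain $\bm0$. Running each non-zero level in the pattern
$\bm p,\bm0,\bm p$ gives (V), so single responses determine $\theta$ by Theorem~\ref{thm:red}(ii).
The lower bounds produce pairs of parameters with componentwise comparable forgetting rates. By
Theorem~\ref{thm:red}(iii), they apply to every schedule and to entire response histories.

\begin{theorem}[Number of levels]\label{thm:design}
\leavevmode
\begin{enumerate}
\item[(i)] Fix a partition of the concepts into non-empty groups $S_1,\dots,S_q$. Consider the
class in which the columns of $\bm A$ within each group are linearly independent. The smallest
separating set has exactly $K+1+q$ levels. In particular the minimum is $K+2$ for invertible
$\bm A$, and $2K+1$ for all of $\Theta$.
\item[(ii)] Let $1\le d\le K$. For the class in which each row of $\bm A$ has at most $d$ non-zero
entries, in unknown positions, the minimum lies between $2d+1$ and $2d\log d+4d+2$.
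\end{enumerate}
\end{theorem}

\begin{proof}
We prove (i) here and (ii) in \ref{app:sparse}.

\emph{Step 1 (construction).} Use the levels $\bm0$, $\bm e_1,\dots,\bm e_K$ and
$2\cdot\bm1_{S_1},\dots,2\cdot\bm1_{S_q}$. The first $K+1$ give $\bm\Lambda$ and the vectors
$\bm B_j=\phi_j(1)\bm A_j$. For each group $S$,
\[
\bm s(2\cdot\bm1_S)-\bm\Lambda=\sum_{j\in S}(1+e^{-\alpha_j})\bm B_j .
\]
The vectors $\bm B_j$, $j\in S$, are independent, so the coefficients are determined. They give
$\bm\alpha$ and then $\bm A$.

\emph{Step 2 (lower bound).} Let $I$ contain one index from each group. Let $\bm D$ be diagonal,
with $D_{jj}=0$ for $j\in I$ and $D_{jj}=1$ otherwise. Consider the parameters
\[
\bm\Lambda=\lambda\bm1,\qquad\bm A=\bm1\bm b^\top+\bm D,\qquad\alpha_j=1\quad(j\notin I),
\]
where $\lambda$, the entries of $\bm b$ and $(\alpha_j)_{j\in I}$ are free positive numbers. The
columns in a group are one vector $b_j\bm1$ with $j\in I$, and the vectors $b_l\bm1+\bm e_l$ for the
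other indices $l$. They are independent, so these parameters belong to the class.

The rates at $\bm p$ depend on the $K+1+q$ free numbers only through the scalar
$\lambda+\sum_jb_j\phi_j(p_j)$. By invariance of domain, a continuous map from a non-empty open
subset of $\R^{K+1+q}$ to $\R^{|\cP|}$ cannot be injective if $|\cP|<K+1+q$.
\end{proof}

For the $K=39$ topics analysed in \cite{KB}, the original conditions require $79$ levels. An
invertible transfer matrix requires $41$. If $d=3$, the design of \ref{app:sparse} uses $18$.

%% =====================================================================
\section{Recovery from finitely many responses}\label{sec:rate}
%% =====================================================================

Lemma~\ref{lem:compare} relies on analytic continuation, which is unstable on short blocks. Blocks
of length of order $\sqrt{\log n}$ are enough to restore an almost parametric rate.

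For $R\ge2$, let $\mathfrak M_R$ be the class of models with
$\Lambda_i,\alpha_i,A_{ii}\in[1/R,R]$ and $A_{ij}\le R$, in which each concept satisfies one of the
following:
\begin{itemize}
\item $\sigma_i\in[1/R,R]$ and $F_i(1)-F_i(0)\ge1/R$;
\item $\sigma_i=0$ and $F_i$ has the form \eqref{eq:logit}, with $\beta_i\in[1/R,R]$ and
$|\delta_i|\le R$.
\end{itemize}
The initial law is unrestricted.

The design depends on a length $T_0$ and an integer $M$. For each level $\bm p$ in
$\{\bm0\}\cup\{\bm e_j,2\bm e_j:j\le K\}$, run a priming block of level $3\cdot\bm1$ and length
$T_0$, followed by a test block of level $\bm p$ and length $2M+1$. A \emph{cell} is a concept
together with one of the instants $M,M+1,\dots,2M+1$ after the start of a test block. There are
$N=K(2K+1)(M+2)$ cells.

\begin{theorem}[Robustness and estimation]\label{thm:rate}
There are constants $T_0,M_0,n_0,L$, depending only on $K$ and $R$, with the following properties.
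\begin{enumerate}
\item[(i)] Let $M\ge M_0$. If the success probabilities of two models in $\mathfrak M_R$ differ by
at most $\epsilon$ in every cell, then
\[
\|\theta-\tilde\theta\|_\infty\le e^{LM}\bigl(\epsilon+e^{-M^2/(2R)}\bigr).
\]
\item[(ii)] Let $n\ge n_0$ and $M=\lceil\sqrt{R\log n}\,\rceil$. There is an estimator, using one
binary response from each of $n$ learners, such that
\[
\sup_{\mathfrak M_R}\E\|\hat\theta-\theta\|_\infty\le n^{-1/2}e^{L\sqrt{\log n}}.
\]
\item[(iii)] Under any schedule, every estimator based on $n$ responses at prescribed instants has
worst-case risk at least $\frac38n^{-1/2}$ over $\mathfrak M_R$.
\end{enumerate}
\end{theorem}

The proof is in \ref{app:rate}. Part (i) replaces the robustness lemma of \cite{KB}, which assumes
error bounds on the latent state and its derivative, by a bound in terms of observable
probabilities.

%% =====================================================================
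\section{Discussion}\label{sec:discussion}
%% =====================================================================

\paragraph{What rest is for} With a latent state, the responses reveal the sum
$\bm\Lambda+\bm A\bm\phi(\bm p)$. Rest separates its two terms directly. By
Theorem~\ref{thm:ident}, once every concept is practised at two intensities, a third intensity or
two non-proportional transfer columns separate them as well. Rest remains the simplest way to
recover $\bm\Lambda$ when the intensity cannot be varied.

\paragraph{Limitations} Schedules are exogenous and piecewise constant, items involve a single
concept, and learners share $\theta$. Items on several concepts may break the symmetry
\eqref{eq:gauge}, so the necessity statements do not cover them. Nor do those statements account
for a restrictive factorisation of $\bm A$ such as the one used for training in \cite{KB}. We
report no experiments and draw no conclusion about the fitted values in that paper.

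The estimator in Theorem~\ref{thm:rate} is a minimum-distance estimator. We make no claim about its
computational cost or the size of the constants. We do not know whether the factor
$e^{L\sqrt{\log n}}$, or the factor $\log d$ in Theorem~\ref{thm:design}, can be removed.

%% =====================================================================
\section{Conclusion}
%% =====================================================================

The transfer matrix, gains, forgetting rates and noise amplitudes of the knowledge-dynamics model
can be recovered from binary responses, without knowing the response curves or the initial
distribution of the cohort. For non-degenerate models under sequential schedules,
Theorem~\ref{thm:ident} locates the boundary between identifiable and unidentifiable regimes
exactly. Under designed excitation, the drift parameters can be estimated at an almost parametric
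rate.

%% =====================================================================
\appendix
\section{Completion of the proof of Theorem~\ref{thm:red}}\label{app:noise}
%% =====================================================================

Fix a concept whose rate is non-constant on $\cP$. We know that $s=\tilde s$ on every block. If
$\sigma=\tilde\sigma=0$ there is nothing to prove, so by symmetry assume $\sigma>0$.

\paragraph{The stationary covariance} Fix a block and a lag $u>0$ smaller than its length. Put
$w=e^{-su}$ and
\[
F_u(x)=F(x)\,\Psi\bigl(k^*+w(x-k^*),\,v(1-w^2)\bigr).
\]
This is an admissible link, as is its counterpart in $\tilde\cM$. For $t$ and $t+u$ in the block,
$\E F_u(k(t))=C(t,t+u)+y(t)y(t+u)$, which is the same in both models.

Apply Lemma~\ref{lem:relax} with $f=1$ to the links $F_u$ and $F$, and use the first claim of
Lemma~\ref{lem:compare}. It follows that
\[
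\Gamma(u)=\E F_u(k^*+\sqrt vZ)-\bigl(\E F(k^*+\sqrt vZ)\bigr)^2
\]
is the same in both models.

The quantity $\Gamma(u)$ is the covariance of $F(k^*+\sqrt vZ)$ and $F(k^*+\sqrt vZ')$, for jointly
standard normal $Z,Z'$ with correlation $w$. By Mehler's formula \cite{Janson} it equals
$\sum_{m\ge1}\gamma_m^2w^m$, where $\gamma_m$ are the coefficients of $F(k^*+\sqrt v\,\cdot)$ in the
orthonormal Hermite basis. Here $\gamma_1=\E[ZF(k^*+\sqrt vZ)]=\sqrt v\,\kappa>0$. So $\Gamma>0$,
which forces $\tilde\sigma>0$. Comparing the two power series in $w$ gives
$\sqrt v\,\kappa=\sqrt{\tilde v}\,\tilde\kappa$, that is, $\sigma\kappa=\tilde\sigma\tilde\kappa$.

\paragraph{A change of rate} By \eqref{eq:coef} with $f=1$ and the last claim of
Lemma~\ref{lem:compare}, we have $\kappa(\mu(t)-k^*)=\tilde\kappa(\tilde\mu(t)-\tilde k^*)$ inside
each block. Hence
\[
(\mu(t)-k^*)/\sigma=(\tilde\mu(t)-\tilde k^*)/\tilde\sigma .
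\]
Choose adjacent blocks with different rates $s_-$ and $s_+$. The means are continuous at the
switch. By \eqref{eq:rates}, the left side jumps by $(1/s_+-1/s_-)\Lambda/\sigma$ and the right side
by $(1/s_+-1/s_-)\tilde\Lambda/\tilde\sigma$. Therefore
$\sigma/\Lambda=\tilde\sigma/\tilde\Lambda$. \qed

%% =====================================================================
\section{Proof of Theorem~\ref{thm:design}(ii)}\label{app:sparse}
%% =====================================================================

\paragraph{Lower bound} Let $\bm A$ be block diagonal, with a $d\times d$ block $\bm1\bm b^\top$
and an identity block. Let $\Lambda_1=\dots=\Lambda_d=\lambda$. Leave
$\lambda,\bm b,\alpha_1,\dots,\alpha_d$ free and fix the other parameters. The rates at each level
depend on these $2d+1$ numbers through one scalar, so invariance of domain gives $|\cP|\ge2d+1$.

\paragraph{A moment fact} Suppose two finitely supported positive measures on $\R$ have the same
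moments of orders $0,\dots,2m$, and the first has at most $m$ atoms. Then they are equal. Indeed,
integrate the square of the polynomial whose simple roots are those atoms. This shows that the
second measure is carried by the same points, and a Vandermonde system gives the weights.

\paragraph{The design} Let $\bm\xi$ have distinct positive entries. Use the levels
$a\bm1+l\bm\xi$ for the following integer pairs $(a,l)$:
\begin{itemize}
\item $l=0$ and $0\le a\le2d+1$;
\item $l\in\{2m-1,2m\}$ and $0\le a<\lfloor d/m\rfloor$, for $m=1,\dots,d$.
\end{itemize}
Their number is at most $2d+2+2\sum_{m\le d}\lfloor d/m\rfloor\le2d\log d+4d+2$.

Let $\theta$ be in the class, and let $\tilde\theta\in\Theta$ have the same rates. Fix a row $i$.
Let $\nu$ be the measure with mass $A_{ij}$ at the point $(e^{-\alpha_j},e^{-\alpha_j\xi_j})$, for
each $j$. Then
\[
s_i(a\bm1+l\bm\xi)=\Lambda_i+\int(1-x^az^l)\,d\nu(x,z).
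\]
The level $\bm0$ gives $\Lambda_i=\tilde\Lambda_i$. Differences in $a$ at $l=0$ give
$\int x^a(1-x)\,d\nu$ for $0\le a\le2d$. Since $x<1$ on the supports, the moment fact shows that
$\nu$ and $\tilde\nu$ have the same $x$-marginal. Their total masses therefore agree, and so does
$\int x^az^l$ for every pair $(a,l)$ in the design.

For an atom $x$ of the marginal, let $\nu_x$ and $\tilde\nu_x$ be the restrictions to the fibre over
$x$. We show by induction on $m\le d$ that they have the same moments of orders $0,\dots,2m$. The
case $m=0$ has just been proved. Assume the case $m-1$. By the moment fact, $\nu_x=\tilde\nu_x$
whenever $\nu_x$ has fewer than $m$ atoms. At most $\lfloor d/m\rfloor$ fibres remain. Summing over
them, for $l\in\{2m-1,2m\}$,
\[
\sum_xx^a\int z^l\,d(\nu_x-\tilde\nu_x)=0,\qquad0\le a<\lfloor d/m\rfloor .
\]
This is a Vandermonde system, so each integral vanishes, and the induction is complete.

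The case $m=d$ gives $\nu=\tilde\nu$. An atom $(x,z)$ determines its index $j$ through
$\log z/\log x=\xi_j$, and then $\alpha_j$ and $A_{ij}$. So row $i$ is the same in both parameters,
and so is $\alpha_i$, because $A_{ii}>0$. As $i$ was arbitrary, $\tilde\theta=\theta$. \qed

%% =====================================================================
\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
%% =====================================================================

All constants are positive and depend only on $K$ and $R$. Every rate lies in $[1/R,(K+1)R]$.

\paragraph{Uniform bounds} Fix a concept and a test block starting at time $t$. By
Lemma~\ref{lem:relax} with $f=1$, the cell probabilities are $g(x^l)$ for $M\le l\le2M+1$, where
$x=e^{-s}$. Write $g(w)=\sum_mb_mw^m$ near $0$. We claim that there are constants $B,\varrho,b_*$
with
\begin{equation}
|b_m|\le B\varrho^{-m}\quad(m\ge0),\qquad b_1\ge b_* .
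\label{eq:unif}
\end{equation}

Suppose $\sigma>0$. Then $v$ is bounded above and away from zero, and $|k(t)-k^*|\le1+|G|$ with $G$
centred Gaussian of variance at most $R^3/2$. For $|w|\le\varrho\le1/2$, \eqref{eq:bound} bounds the
integrand of $g$ by $2\exp(\varrho^2(1+|G|)^2/v)$. For small $\varrho$ this has uniformly bounded
expectation. Also $\kappa\ge R^{-1}\min_{|z|\le1}\varphi_v(z)$.

Suppose $\sigma=0$. The link \eqref{eq:logit} is holomorphic and bounded by $1$ on the strip
$|\operatorname{Im}z|\le1/R$, so any $\varrho\le1/R$ will do. Again $\kappa=F'(k^*)$ is bounded
below. In both cases Cauchy's estimates give the first part of \eqref{eq:unif}.

For the second part, let $i$ be the concept and $\bm p$ the test level. Then
$s_i(3\cdot\bm1)-s_i(\bm p)\ge A_{ii}(e^{-2\alpha_i}-e^{-3\alpha_i})$. Hence
$k_i^*(3\cdot\bm1)-k_i^*(\bm p)\ge2\eta$ for a constant $\eta<1$. Take $T_0=R\log(1/\eta)$. After
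priming, the mean is within $\eta$ of $k_i^*(3\cdot\bm1)$. So
$b_1=\kappa(\mu(t)-k^*)\ge\kappa\eta$.

\paragraph{An annihilating filter} Consider two models, labelled so that $x\ge\tilde x$. Put
$x_+=e^{-1/R}$ and $\omega=x_+^M/\varrho$, and take $M$ so large that $\omega\le1/2$. Define
\[
Q(z)=z^M\prod_{j=0}^{M}(z-\tilde x^j)=\sum_{l=M}^{2M+1}q_lz^l .
\]
Then $\sum_l|q_l|\le2^{M+1}$, and $|Q(z)|\le z^M$ on $[0,1]$. Since
$\sum_lq_lg(x^l)=\sum_mb_mQ(x^m)$, and likewise for the second model,
\begin{equation}
\Bigl|\sum_mb_mQ(x^m)-\sum_m\tilde b_mQ(\tilde x^m)\Bigr|\le2^{M+1}\epsilon .
\label{eq:filter}
\end{equation}
In each sum the terms with $m>M$ total at most $2B\omega^{M+1}$ in absolute value. The remaining
terms of the second sum vanish, as does the term $m=0$ of the first.

For $m=1$, use $x-\tilde x^j\ge x(1-x_+^{j-1})$ for $j\ge2$. This gives
\[
|Q(x)|\ge c_0\,x^{2M-1}(x-\tilde x),\qquad c_0=(1-x_+)\prod_{j\ge1}(1-x_+^j)>0 .
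\]

For $2\le m\le M$, consider the factors $|x^m-\tilde x^j|$. The factor $j=0$ is at most $1$, the
factor $j=m$ is at most $m(x-\tilde x)$, and each of the other $M-1$ is at most $x$. Hence
\[
\sum_{m=2}^M|b_mQ(x^m)|\le x^{2M-1}(x-\tilde x)\,\frac B\varrho\sum_{m\ge2}m\omega^{m-1}
\le\frac{6B\omega}{\varrho}\,x^{2M-1}(x-\tilde x).
\]

Choose $M_0$ so that, for $M\ge M_0$, also $6B\omega/\varrho\le b_*c_0/2$ and
$\omega\le x_+^{M/2}$. Then \eqref{eq:filter} gives
\[
\tfrac12b_*c_0\,x^{2M-1}(x-\tilde x)\le2^{M+1}\epsilon+4Be^{-M^2/(2R)} .
\]
Since $x,\tilde x\ge e^{-(K+1)R}$, we obtain $|s-\tilde s|\le e^{L_1M}(\epsilon+e^{-M^2/(2R)})$ for a
constant $L_1$.

\paragraph{From rates to parameters} We have
\[
\bm\Lambda=\bm s(\bm0),\qquad
e^{-\alpha_j}=\frac{s_j(2\bm e_j)-s_j(\bm e_j)}{s_j(\bm e_j)-s_j(\bm0)},\qquad
A_{ij}=\frac{s_i(\bm e_j)-s_i(\bm0)}{1-e^{-\alpha_j}} .
\]
On $\mathfrak M_R$ all these quantities are bounded, and the denominators and $e^{-\alpha_j}$ are
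bounded away from zero. So $\theta$ is a Lipschitz function of the rates, which proves (i).

\paragraph{The estimator} Assign $\lfloor n/N\rfloor$ learners to each cell. Let $\Delta$ be the
largest deviation of an empirical cell frequency from its probability. Then
$\E\Delta\le N/(2\sqrt{\lfloor n/N\rfloor})$. Choose a model in $\mathfrak M_R$ whose largest
deviation from the empirical frequencies is within $n^{-1/2}$ of the infimum, and let $\hat\theta$
be its parameter. Its cell probabilities differ from the true ones by at most $2\Delta+n^{-1/2}$.
Since $e^{-M^2/(2R)}\le n^{-1/2}$ and $N=O(M)$, part (i) gives (ii), after enlarging $L$.

\paragraph{The lower bound} We use Le Cam's two-point method \cite{Tsybakov}. Take
$\bm\sigma=\bm0$, $\bm k(0)=\frac12\bm1$, $\bm A=\bm I$, $\bm\alpha=\bm\Lambda=\bm1$, and logistic
links with $\beta_i=1$ and $\delta_i=0$. Let the second model differ only in
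$\tilde\Lambda_1=1+n^{-1/2}$. The difference $\zeta=k_1-\tilde k_1$ satisfies
$\dot\zeta=-s_1\zeta+n^{-1/2}\tilde k_1$ with $s_1\ge1$ and $\zeta(0)=0$. So $|\zeta|\le n^{-1/2}$.

Bernoulli laws whose logits differ by $\zeta$ have Kullback--Leibler divergence at most
$\zeta^2/8$. The two laws of the data thus have divergence at most $1/8$, and total variation
distance at most $1/4$ by Pinsker's inequality. The two risks of any estimator therefore sum to at
least $\frac34n^{-1/2}$, which proves (iii). \qed

%% =====================================================================
\end{document}
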